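# When Is Nonresponse Bias Homogeneous? Difference-in-differences with a Randomized Incentive

Claude

*Autonomous unpublished manuscript*

**Abstract.** When outcomes in a difference-in-differences (DID) study are missing not at random, a randomized incentive to respond can serve as an instrument. The usual correction requires bias homogeneity: the gap between respondents and nonrespondents must not depend on the incentive. This assumption is commonly defended by a separable model, in which the incentive does not interact with a latent confounder. I determine exactly when that defense works for a confounder that enters the outcome linearly. Apart from coincidences at special incentive sizes, a nonzero gap is homogeneous under a logit link if and only if the confounder has the Stieltjes–Wigert eigenvalue density of random matrix theory. Under a complementary log-log link, the confounder must belong to an explicit one-parameter family of discrete laws. Under a probit link, no confounder works. I then replace homogeneity by closed-form bounds on the treatment effect. They use the same response rates and respondent means as the usual correction and are sharp given those quantities.

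## 1 Introduction

Panel surveys lose respondents, and those who leave may follow different outcome trends from those who stay. One remedy is an instrumental variable (IV) that moves the response rate without moving the outcome. Tchetgen Tchetgen and Wirth (2017) identify a population mean with such an instrument when the gap between respondents and nonrespondents is the same at each of its values. Dukes, Richardson and Tchetgen Tchetgen (2022) apply this *bias homogeneity* assumption to changes in an outcome. Shin (2024) brings it to the DID design, with a randomized incentive as the leading instrument.

A binary instrument cannot test the assumption, so its credibility depends on a model of why people respond. The available example is the shared parameter model of Tchetgen Tchetgen and Wirth. It is summarized as one in which the instrument does not interact with the latent confounder (Gkatzionis et al., 2022). Shin (2024, Section 3.1) leaves open which models satisfy bias homogeneity and suggests a separable logistic model as a candidate.

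Related work does not settle the matter. Homogeneity makes the respondent mean linear in the response rate, a restriction that Olsen (1980) and Brinch, Mogstad and Wiswall (2017) obtain by assuming a linear control function. Sun et al. (2018) and Li and Mu (2026) obtain identification from other restrictions, on how response depends on the outcome itself. I am not aware of a result that determines which confounders yield homogeneous bias in a separable model.

The researcher chooses the size of the incentive, so a justification should not depend on that size being exactly right. This leads to the main question of this paper: *which confounders make the bias homogeneous whatever the size of the incentive?* I also ask how far the IV correction can be from the average treatment effect on the treated (ATT) for other confounders.

I first show that the shared parameter model permits no selection at all once a randomized incentive has three levels (Proposition 1). I then give the complete list of confounders for the three standard links (Theorem 1). For the logit link, making the outcome model nonlinear but monotone does not rescue normal or latent class confounders (Theorem 2). Separability is nevertheless informative. With a monotone outcome model and bounded response odds, it confines the ratio of the true bias to the IV correction to an explicit interval (Theorem 3).

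## 2 Problems of the Standard Justification

This section states the IV correction and explains why its usual justification is inadequate for a randomized incentive.

### 2.1 A Motivating Example

Suppose that the control group has mean change 0 and ignorable nonresponse. One tenth of the treated units have mean change 10 and response odds 3. The others have mean change 0 and response odds 1/3. Under parallel trends the ATT is 1.

A randomized incentive triples everyone's odds, so there is no interaction on the logit scale. The treated response rate rises from 0.30 to 0.54, and the respondent mean falls from 2.50 to 1.67. The IV correction extends this line to a response rate of one and returns 0.07. A valid instrument and exact separability have removed almost the entire effect.

### 2.2 Setup and Notation

Let $D\in\{0,1\}$ be the treatment group and $\Delta=Y_2-Y_1$ the change in the outcome, assumed integrable. The change is observed when $R=1$, and $\widetilde R\in\{0,1\}$ indicates the incentive. I maintain consistency and no anticipation, and omit unit subscripts. Define

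$$
\begin{aligned}
\mu_d&=\mathbb E[\Delta\mid D=d],\\
p_{dj}&=1-q_{dj}=\Pr(R=1\mid D=d,\widetilde R=j),\\
m_{dj}&=\mathbb E[\Delta\mid D=d,\widetilde R=j,R=1],\\
\delta_{dj}&=m_{dj}-\mathbb E[\Delta\mid D=d,\widetilde R=j,R=0].
\end{aligned}
$$

**Assumption 1** (Parallel trends). $\mathbb E[Y_2(0)-Y_1\mid D=1]=\mathbb E[Y_2(0)-Y_1\mid D=0]$.

**Assumption 2** (Valid instrument). *In each group, both values of $\widetilde R$ have positive probability, $0<p_{d0}<p_{d1}<1$, and $\mathbb E[\Delta\mid D=d,\widetilde R=j]=\mu_d$ for $j=0,1$.*

Assumption 1 gives $\mathrm{ATT}=\mu_1-\mu_0$. Assumption 2 gives $m_{dj}=\mu_d+q_{dj}\delta_{dj}$.

### 2.3 The IV Correction and Bias Homogeneity

The correction $B_d$ and the resulting estimands are

$$
B_d=q_{d1}\,\frac{m_{d0}-m_{d1}}{p_{d1}-p_{d0}},\qquad \mu_d^{\rm IV}=m_{d1}-B_d,\qquad \mathrm{ATT}^{\rm IV}=\mu_1^{\rm IV}-\mu_0^{\rm IV}.
$$

Substituting for $m_{dj}$ gives

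$$
\mu_d^{\rm IV}-\mu_d=\frac{q_{d0}\,q_{d1}}{p_{d1}-p_{d0}}\,(\delta_{d1}-\delta_{d0}).\tag{2.1}
$$

The correction is therefore exact in group $d$ precisely under bias homogeneity, $\delta_{d0}=\delta_{d1}$.

**Remark 1** (The pooled gap). Assumption 4 of Shin (2024) also equates the common gap $\delta$ with the gap that ignores $\widetilde R$. This extra clause forces $\delta=0$. To see why, let $\bar p$ and $v>0$ be the mean and variance of $p_{d\widetilde R}$ within group $d$. The law of total covariance gives $\operatorname{Cov}(\Delta,R\mid D=d)=\delta\{\bar p(1-\bar p)-v\}$, so the pooled gap is $\delta[1-v/\{\bar p(1-\bar p)\}]$. I drop that clause. The estimand $\mu_d^{\rm IV}$ is the regression version in Dukes et al. (2022), which does not need it.

### 2.4 Challenges with a Randomized Incentive

Let $G$ be the inverse logit $\sigma(v)=1/(1+e^{-v})$, the inverse probit $\Phi(v)$, or the inverse complementary log-log $1-\exp(-e^v)$.

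**Assumption 3** (Separable nonresponse). *There is a real latent variable $U$, independent of $\widetilde R$ given $D$, such that*

$$
\Pr(R=1\mid U,\widetilde R=j,D=d)=G(z_{dj}+U),\qquad \mathbb E[\Delta\mid U,\widetilde R,R,D=d]=\mu_d+h_d(U),
$$

*where $z_{d0}<z_{d1}$ and $\mathbb E[h_d(U)\mid D=d]=0$.*

The coefficient of the confounder in the response model is absorbed into $U$, whose law may differ between groups. When working within one group, I drop $d$.

The shared parameter model, as written in Shin's footnote, takes $G=\sigma$ and $h$ linear. It adds that the laws of $U$ among nonrespondents at different incentive levels are translates of one another. This last condition produces homogeneity, but it conflicts with randomization.

**Proposition 1** (The translation condition fails with three levels). *Suppose Assumption 3 holds with $G=\sigma$ for an incentive with three levels $z_0<z_1<z_2$. If the three laws of $U$ given $(R=0,\widetilde R=j)$ are translates of one another, then $U$ is constant.*

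*Proof.* See Appendix A.1, which also shows that two levels are possible.

Homogeneity itself is weaker than the translation condition. To study it directly, consider an arbitrary incentive level $z$ and put

$$
p(z)=\mathbb E[G(z+U)],\qquad c(z)=\mathbb E[h(U)G(z+U)],\qquad \delta(z)=\frac{c(z)}{p(z)\{1-p(z)\}}.
$$

Then $\delta(z_{j})$ is the gap at level $j$. Call a group *structurally homogeneous* if $\delta(z)$ is constant on $\mathbb R$. The next result shows that this is the relevant notion even when a single incentive is fielded.

**Proposition 2** (All incentives or almost none). *Under Assumptions 1–3, hold everything fixed except the incentive levels $(z_{01},z_{11})$. If both groups are structurally homogeneous, then $\mathrm{ATT}^{\rm IV}=\mathrm{ATT}$ for all such levels. Otherwise, equality holds only on a set of Lebesgue measure zero.*

*Proof.* See Appendix A.2.

## 3 Main Results

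I first characterize structural homogeneity and then bound the ATT without it.

### 3.1 Characterization of Homogeneous Bias

Start with the linear outcome model $h(u)=\beta u$, where $\mathbb E|U|<\infty$ and $\mathbb E[U]=0$. If $\beta=0$ or $U$ is constant, the gap is zero and no correction is needed. The theorem covers every other case.

**Theorem 1** (Confounders with homogeneous bias). *Under Assumption 3 and the linear outcome model, let $\beta\ne0$ and let $U$ be nonconstant.*

1. ***Logit.*** *The group is structurally homogeneous if and only if, for some $\kappa>0$, $U$ has density*
$$
\rho_\kappa(u)=\frac1{\pi\kappa}\arccos\!\Big(e^{-\kappa/2}\cosh\frac u2\Big),\qquad |u|\le 2\operatorname{arccosh}(e^{\kappa/2}).\tag{3.1}
$$

2. ***Complementary log-log.*** *The group is structurally homogeneous if and only if, for some $\kappa>0$, $U=\log N-\kappa$, where $N$ takes values in $\{1,2,\dots\}$ and $a_n=\Pr(N=n)$ satisfies*
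$$
a_n\log n=\kappa\sum_{k=1}^{n-1}a_ka_{n-k},\qquad n\ge2.\tag{3.2}
$$
*For each $\kappa>0$ there is exactly one such probability distribution.*

3. ***Probit.*** *The group is never structurally homogeneous.*

*In parts 1 and 2 the common gap is $\beta\kappa$.*

*Proof.* See Appendices B.1–B.3.

By Proposition 2, the IV correction recovers the ATT on a set of incentives of positive measure exactly when each group has either zero gap or a confounder from this list. In the linear separable model, bias homogeneity is thus a fully parametric assumption about the confounder.

The density (3.1) is known. It is the limiting density of the logarithms of the eigenvalues in the Stieltjes–Wigert, or Chern–Simons, matrix model (Mariño, 2004; Forrester, 2020, Corollary 3.6). Its appearance here can be traced to the identity

$$
\sigma(x)\{1-\sigma(y)\}+\sigma(y)\{1-\sigma(x)\}=\coth\Big(\frac{x-y}2\Big)\{\sigma(x)-\sigma(y)\}.
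$$

If $U'$ is an independent copy of $U$ and $f=\sigma(z+\cdot)$, homogeneity becomes

$$
\mathbb E[Uf(U)]=\frac\kappa2\,\mathbb E\Big[\coth\Big(\frac{U-U'}2\Big)\{f(U)-f(U')\}\Big].
$$

This is the equilibrium equation for the eigenvalues of that model. The proof borrows the device of exponentiating the resolvent from Halmagyi and Yasnov (2009). It does not assume that $U$ has a density or is supported on an interval.

Linearity is unnatural for binary or ordinal outcomes. Without it more confounders become possible, but the familiar ones remain excluded.

**Theorem 2** (Nonlinear outcome models). *Under Assumption 3 with $G=\sigma$, suppose that a group is structurally homogeneous with a nonzero gap.*

1. *Whatever $h$ is, $U$ has no atoms.*
2. *If $h$ is monotone, then $U$ is bounded above or $\mathbb E[e^{U/2}]=\infty$. Likewise, $U$ is bounded below or $\mathbb E[e^{-U/2}]=\infty$. The exponent $1/2$ cannot be lowered.*

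*Proof.* See Appendix B.4.

Part 1 excludes every latent class model. Part 2 excludes normal confounders and finite normal mixtures, for any monotone outcome model. For instance, the baseline simulation of Gkatzionis et al. (2022) has logistic selection on a normal outcome. It therefore violates homogeneity, although the bias they report is small. It remains to ask how much a violation can matter.

### 3.2 Partial Identification of ATT without Homogeneity

I measure the strength of selection by an odds ratio, in the manner of Tan (2006). The restriction is needed only among units who receive the incentive.

**Assumption 4** (Monotone outcome and bounded odds). *In each group $h_d$ is monotone, in either direction, and for some $\Gamma_d>1$,*

$$
\Gamma_d^{-1}\le \frac{e^{z_{d1}+U}}{p_{d1}/q_{d1}}\le\Gamma_d\quad\text{almost surely.}
$$

**Theorem 3** (Partial identification of ATT). *Under Assumptions 1–4 with $G=\sigma$,*

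$$
\mathrm{ATT}=(m_{11}-\lambda_1B_1)-(m_{01}-\lambda_0B_0)
$$

*for some $\lambda_0,\lambda_1$ satisfying*

$$
p_{d0}+\frac{q_{d0}}{\Gamma_d}\ \le\ \lambda_d\ \le\ p_{d0}+\Gamma_d\,q_{d0}.\tag{3.3}
$$

*Conversely, fix any rates $0<p_{d0}<p_{d1}<1$ and any means $m_{dj}$. For every $(\lambda_0,\lambda_1)$ satisfying (3.3) strictly, some model obeying the assumptions has these rates, these means and the corresponding ATT.*

*Proof.* See Appendix B.5.

Bias homogeneity sets $\lambda_d=1$. Under the theorem's assumptions, the correction in each group has the right sign, and the true bias is at least the fraction $p_{d0}$ of it. The interval for the ATT has width $\sum_d q_{d0}(\Gamma_d-\Gamma_d^{-1})|B_d|$. When selection is weak, the error left after correcting is a small fraction of the correction itself.

Olivas-Martinez and Tchetgen Tchetgen (2026) derive sharp bounds from an instrument and odds restrictions, using the whole outcome distribution. Theorem 3 adds separability and monotonicity, and obtains bounds proportional to the IV correction. Its sharpness is relative to the rates and means. Other features of the outcome distribution may narrow the interval.

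## 4 Numerical Illustration

Table 1 varies the example of Section 2.1. A share $\varepsilon$ of treated units has the higher response odds and mean change $1/\varepsilon$, and the rest have mean change 0. The incentive triples all odds. The control group is unchanged, so the ATT is 1 in every row.

| $\varepsilon$ | Baseline odds | $p_{10}$ | $p_{11}$ | Complete cases | $\mathrm{ATT}^{\rm IV}$ | $\Gamma_1$ | Bounds |
|---|---|---|---|---|---|---|---|
| 0.5 | 1 and 3 | 0.625 | 0.825 | 1.091 | 0.995 | 2 | [0.960, 1.013] |
| 0.9 | 1/3 and 3 | 0.700 | 0.860 | 1.047 | 1.025 | 8 | [0.979, 1.030] |
| 0.1 | 1/3 and 3 | 0.300 | 0.540 | 1.667 | 0.069 | 8 | [−7.757, 1.048] |

**Table 1:** Population values. The complete case DID uses units who received the incentive. $\Gamma_1$ is the smallest integer satisfying Assumption 4.

Homogeneity fails in all three rows, but in the first two the bounds show that this matters little. In the last row, response is low and a small eager class carries the effect. There the IV estimand is further from the truth than the complete case DID, and the width of the bounds reveals the risk.

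## 5 Concluding Remarks

The absence of an interaction between incentive and confounder does not justify bias homogeneity. With a linear outcome model, homogeneity selects a one-parameter family of confounders under the logit and complementary log-log links, and none under the probit link. Researchers who are willing to assume separable logistic nonresponse and a monotone outcome model can report the bounds of Theorem 3 using quantities they already compute.

Two extensions remain open. One is to describe all links that admit a homogeneous confounder. The other is to sharpen Theorem 3 using the full distribution of observed outcomes.

## References

Brinch, C. N., M. Mogstad and M. Wiswall. 2017. "Beyond LATE with a Discrete Instrument." *Journal of Political Economy* 125(4).

Dukes, O., D. Richardson and E. Tchetgen Tchetgen. 2022. "Alternative Approaches for Analysing Repeated Measures Data That Are Missing Not at Random." arXiv:2207.11561.

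Forrester, P. J. 2020. "Global and Local Scaling Limits for the β = 2 Stieltjes–Wigert Random Matrix Ensemble." arXiv:2011.11783.

Gkatzionis, A., E. J. Tchetgen Tchetgen, J. Heron, K. Northstone and K. Tilling. 2022. "Using Instruments for Selection to Adjust for Selection Bias in Mendelian Randomization." arXiv:2208.02657.

Halmagyi, N. and V. Yasnov. 2009. "The Spectral Curve of the Lens Space Matrix Model." *Journal of High Energy Physics* 2009(11).

Li, J. and D. Mu. 2026. "Semiparametric Difference-in-Differences Estimation with Missing Not at Random Data: A Shadow Variable Approach." arXiv:2606.08474.

Mariño, M. 2004. "Les Houches Lectures on Matrix Models and Topological Strings." arXiv:hep-th/0410165.

Olivas-Martinez, A. and E. Tchetgen Tchetgen. 2026. "Sharp Instrumental Variable Bounds under the Marginal Sensitivity Model." arXiv:2610.22513.

Olsen, R. J. 1980. "A Least Squares Correction for Selectivity Bias." *Econometrica* 48(7).

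Shin, S. 2024. "Difference-in-differences Design with Outcomes Missing Not at Random." arXiv:2411.18772.

Sun, B., L. Liu, W. Miao, K. Wirth, J. Robins and E. J. Tchetgen Tchetgen. 2018. "Semiparametric Estimation with Data Missing Not at Random Using an Instrumental Variable." *Statistica Sinica* 28.

Tan, Z. 2006. "A Distributional Approach for Causal Inference Using Propensity Scores." *Journal of the American Statistical Association* 101.

Tchetgen Tchetgen, E. J. and K. E. Wirth. 2017. "A General Instrumental Variable Framework for Regression Analysis with Outcome Missing Not at Random." *Biometrics* 73(4).

## A Proofs of Section 2

### A.1 Proof of Proposition 1

Suppose that $U$ has the law of $t_j+\zeta$ among nonrespondents at level $j$. Since $\sigma(v)=e^v\{1-\sigma(v)\}$, the respondent law is the nonrespondent law reweighted by $e^u$. It is therefore the law of $t_j+\zeta^*$, where the reweighted variable $\zeta^*$ does not depend on $j$. Randomization gives, for the characteristic functions,

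$$
e^{-it_jx}\varphi_U(x)=(1-p_j)\varphi_\zeta(x)+p_j\varphi_{\zeta^*}(x).
$$

Write $p_1=(1-\alpha)p_0+\alpha p_2$ with $0<\alpha<1$. The right side above is affine in $p_j$, and $\varphi_U\neq0$ near zero. Hence, for all small $x$,

$$
e^{-it_1x}=(1-\alpha)e^{-it_0x}+\alpha e^{-it_2x}.
$$

Strict convexity of the unit disc forces $t_0=t_1=t_2$. The nonrespondent laws then coincide, so $(1+e^{z_1+U})/(1+e^{z_0+U})$ is almost surely constant. This ratio is strictly increasing in $U$, so $U$ is constant. ∎

For an example with two levels, take $e^{z_0}=1$ and $e^{z_1}=8$. Let $f_n=\Pr(U=n\log2)$, $n\in\mathbb Z$, satisfy $f_{n-1}/f_n=(1+2^{n+2})/(2+2^{n+1})$. These weights decay geometrically in both directions. They satisfy $f_{n-1}/(1+8\cdot2^{n-1})=f_n/\{2(1+2^n)\}$, which is the translation condition.

### A.2 Proof of Proposition 2

The first claim follows from (2.1). For the second, note that each $G$ is bounded and holomorphic on $|\operatorname{Im}v|<1$, so $p$ and $c$ are real analytic. Let $e_d(z)$ be the error (2.1) when $z_{d1}=z$. It is real analytic on $(z_{d0},\infty)$. As $z\to\infty$, we have $p\to1$ and $(1-p)\delta=c/p\to\mathbb E[h(U)]=0$. Thus $e_d(z)\to0$.

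If the analytic function $e_1(z_{11})-e_0(z_{01})$ vanishes on a set of positive measure, it vanishes identically. Both $e_d$ are then constant, and so both are zero. By (2.1), each group's $\delta(z)$ is constant on a half-line, and hence on $\mathbb R$. ∎

## B Proofs of Section 3

In Appendices B.1–B.3, rescale the outcome so that $\beta=1$. Structural homogeneity then reads

$$
c(z)=\mathbb E[U\,G(z+U)]=\kappa\,p(z)\{1-p(z)\},\qquad z\in\mathbb R.\tag{B.1}
$$

Here $\kappa>0$, because $G$ is strictly increasing and $U$ is centered and nonconstant.

### B.1 Proof of Theorem 1: Logit

I show that at most one law satisfies (B.1) for a given $\kappa$, and then that $\rho_\kappa$ does.

**Part 1: A quadratic equation.** The function $\sigma$ has period $2\pi i$, with simple poles at the odd multiples of $\pi i$. So $p$ and $c$ are holomorphic and $2\pi i$-periodic off the lines $\operatorname{Im}z\in\pi+2\pi\mathbb Z$. Equation (B.1) extends to that set by the identity theorem and periodicity.

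On the strip $0\le\operatorname{Im}v\le2\pi$, the function $(v-i\pi)\sigma(v)$ has no pole and is $O(1+|v|)$. Since $\mathbb E|U|<\infty$,

$$
K(z)=\mathbb E[(z+U-i\pi)\,\sigma(z+U)]
$$

is holomorphic inside the strip and is $O(1+|z|)$ on it. Off the middle line $\operatorname{Im}z=\pi$ we have $K=c+(z-i\pi)p$, so

$$
\kappa p^2-(\kappa+z-i\pi)\,p+K=0.\tag{B.2}
$$

In particular, $p=O(1+|z|)$ uniformly up to the middle line.

Fix a point of that line. The limit points of $p$ from above form a connected set, being the intersection of the closures of the images of shrinking half-discs. Each is a root of (B.2) at the fixed point, so there is only one. The same holds from below. Thus $p$ extends continuously to the line from each side, with values $p_+$ and $p_-$. Either $p_+=p_-$, or they are the two roots of (B.2) and

$$
p_++p_-=1+(z-i\pi)/\kappa.
$$

**Part 2: Uniqueness.** Put $w=e^{\kappa(p-1/2)}$ and $F=w-e^z/w$. If $p_+=p_-$, then $F_+=F_-$. Otherwise $w_+w_-=-e^z$, and both $F_+$ and $F_-$ equal $w_++w_-$. So $F$ is continuous across the line. By Morera's theorem and periodicity it is entire, and $F(z)=f(e^z)$ with $f$ holomorphic on $\mathbb C\setminus\{0\}$.

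The bound on $p$ shows that $f(s)$ grows at most polynomially in $|s|$ and $1/|s|$. Hence $f$ is a Laurent polynomial. On the positive axis, $p\to0$ as $s\to0$ and $p\to1$ as $s\to\infty$. Therefore $f(s)\to e^{-\kappa/2}$ at zero and $f(s)/s\to-e^{-\kappa/2}$ at infinity. Writing $b=e^{-\kappa/2}$, we get $f(s)=b(1-s)$, that is,

$$
w^2-b(1-s)\,w-s=0,\qquad s=e^z.\tag{B.3}
$$

For $s>0$ this equation has exactly one positive root, so $\kappa$ determines $p$ on $\mathbb R$. Now $p$ is the distribution function of $\xi-U$, where $\xi$ is an independent standard logistic variable. The characteristic function of $\xi$ has no zeros, so $p$ determines the law of $U$.

**Part 3: Existence.** Let $a=2\operatorname{arccosh}(1/b)$ and $I=[-e^a,-e^{-a}]$. On the complement of $I$ in the Riemann sphere, define

$$
w(s)=\frac b2\Big\{1-s+\sqrt{(s+e^a)(s+e^{-a})}\Big\},
$$

with the square root asymptotic to $s$ at infinity. The radicand equals $(1-s)^2+4s/b^2$, so $w$ solves (B.3). Also $w(0)=b$ and $w(\infty)=b(1+\cosh a)/2=1/b$.

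By (B.3), $w$ could vanish only at $s=0$, so neither $w$ nor its boundary values vanish. The domain is simply connected. We may therefore take the branch of $\log w$ that is real on $(-e^{-a},\infty)$ and set $P=\frac12+\kappa^{-1}\log w$. Then $P(0)=0$ and $P(\infty)=1$.

At $s=-e^{-u}\in I$, the values $w_\pm$ from above and below are the conjugate roots of (B.3), with $\operatorname{Im}w_+\ge0$. Their product is $e^{-u}$ and their sum is $b(1+e^{-u})$. Hence $w_\pm=e^{-u/2\pm i\theta(u)}$, where $\theta(u)=\arccos\{b\cosh(u/2)\}$. By continuity from the endpoint $u=a$,

$$
P_\pm=\frac12-\frac u{2\kappa}\pm i\pi\rho_\kappa(u).
$$

Let $H$ be holomorphic off $I$, including at infinity, and continuous up to each side of $I$, with $H(0)=0$. Cauchy's formula gives

$$
H(s)=\int_I\frac{H_+(x)-H_-(x)}{2\pi i}\Big(\frac1{x-s}-\frac1x\Big)dx=\int_{-a}^a\frac{(H_+-H_-)(-e^{-u})}{2\pi i}\,\frac{se^u}{1+se^u}\,du.
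$$

For $H=P$ the jump is $2\pi i\rho_\kappa(u)$. For $H=\kappa P(1-P)$ it is $\kappa(P_+-P_-)(1-P_+-P_-)=2\pi i\,u\rho_\kappa(u)$. Thus

$$
P(e^z)=\int\sigma(z+u)\rho_\kappa(u)\,du,\qquad \kappa P(e^z)\{1-P(e^z)\}=\int u\,\sigma(z+u)\rho_\kappa(u)\,du.
$$

Letting $z\to\infty$ shows that $\rho_\kappa$ is a probability density with mean zero. The two identities then give (B.1). ∎

### B.2 Proof of Theorem 1: Complementary Log-log

Let $\nu$ be the law of $N=e^{U+\kappa}$ and put $t=e^{z-\kappa}$. Then $1-p=\mathbb E[e^{-tN}]$ and $c=-\mathbb E[Ue^{-tN}]$. Equation (B.1) becomes

$$
\mathbb E[e^{-tN}\log N]=\kappa\,(\mathbb E[e^{-tN}])^2,\qquad t>0.
$$

By uniqueness of Laplace transforms of finite signed measures, this is equivalent to

$$
\log x\ \nu(dx)=\kappa\,(\nu*\nu)(dx).\tag{B.4}
$$

The right side is nonnegative, so $\nu$ has no mass below 1. Suppose that $\nu$ is carried by the integers on $[1,n)$, which is vacuous for $n=1$. Then $\nu*\nu$ is carried by the integers on $[1,n+1)$, and by (B.4) so is $\nu$. By induction $N$ is integer valued, and (B.4) reduces to (3.2). Conversely, a probability distribution satisfying (3.2) obeys (B.4) and has $\mathbb E[\log N]=\kappa$. It therefore gives a centered solution of (B.1).

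It remains to show that exactly one solution of (3.2) sums to one. Every solution has the form $a_n=b_nx^n$, where $x=a_1$ and $(b_n)$ is the positive solution with $b_1=1$. Let $S(x)=\sum_n b_nx^n$, with partial sums $S_n$.

Suppose $S(r)=M<\infty$ for some $r\ge0$. Choose $k\ge1$ with $\kappa(M+2)^2\le\log(k+1)$, and then $x>r$ with $S_k(x)\le M+1$. For $n>k$, the recursion gives

$$
S_n(x)\le S_k(x)+\frac{\kappa\,S_{n-1}(x)^2}{\log(k+1)}.
$$

By induction $S_n(x)\le M+2$ for all $n$, so $S(x)<\infty$. Hence $\{x\ge0:S(x)<\infty\}$ has the form $[0,r^*)$ with $0<r^*\le\infty$. On this interval $S$ is continuous and strictly increasing, $S(0)=0$, and $S\to\infty$ at $r^*$ by monotone convergence. So $S(x)=1$ has exactly one solution. ∎

### B.3 Proof of Theorem 1: Probit

Let $\phi=\Phi'$. Differentiating (B.1) gives $\mathbb E[U\phi(z+U)]=\kappa(1-2p)\,\mathbb E[\phi(z+U)]$. Therefore

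$$
\left|\frac{\mathbb E[Ue^{-zU-U^2/2}]}{\mathbb E[e^{-zU-U^2/2}]}\right|\le\kappa,\qquad z\in\mathbb R.
$$

This tilted mean tends to the essential supremum of $U$ as $z\to-\infty$ and to its essential infimum as $z\to\infty$. So $|U|\le\kappa$.

Integrating $\phi$ along a vertical segment gives $|\Phi(x+iy)|\le1+|y|e^{y^2/2}$. Thus $p$ and $c$ are entire, and (B.1) extends to $(p-\frac12)^2=\frac14-c/\kappa$ on $\mathbb C$. Bounding $c$ and taking square roots shows that $p(x+iy)=O(e^{y^2/3})$, uniformly in $x$. Cauchy's estimate on unit discs then yields

$$
\big|\mathbb E[e^{-U^2/2}e^{-iyU}]\big|=\sqrt{2\pi}\,e^{-y^2/2}\,|p'(iy)|=O(e^{-y^2/7}).
$$

By Fourier inversion, the nonzero measure $e^{-u^2/2}\Pr(U\in du)$ has a density that extends to an entire function. That density vanishes outside $[-\kappa,\kappa]$, so it vanishes identically. This is a contradiction. ∎

### B.4 Proof of Theorem 2

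Let $\delta\neq0$ be the common gap.

**Part 1: Atoms.** The identity $c=\delta p(1-p)$ extends to $|\operatorname{Im}z|<\pi$. Fix $u_0\in\mathbb R$ and take $z=-u_0+i(\pi-\epsilon)$. Then $\sigma(z+U)=(1-e^{i\epsilon}e^{u_0-U})^{-1}$ has modulus at most $1/\sin\epsilon$. As $\epsilon\downarrow0$, dominated convergence gives $\epsilon p\to i\Pr(U=u_0)$, while $\epsilon c$ stays bounded. Multiplying the identity by $\epsilon^2$ and passing to the limit gives $\delta\Pr(U=u_0)^2=0$.

**Part 2: Tails.** After a change of sign, $h$ is nondecreasing and $\delta>0$. Replacing $(U,h(\cdot))$ by $(-U,-h(-\cdot))$ preserves homogeneity, so it suffices to treat the upper tail. Put $X=e^U$ and $X_s=X/(1+sX)$. Homogeneity is equivalent to

$$
\mathbb E[\{\delta-h(U)\}X_s]=\delta s\,(\mathbb E[X_s])^2,\qquad s>0.\tag{B.5}
$$

Suppose first that $h(U)\le\delta$ almost surely. Since $\mathbb E[h(U)]=0<\delta$, the left side increases to a positive, possibly infinite, limit as $s\downarrow0$. But $\sqrt s\,X_s\le\sqrt X$ and $\sqrt s\,X_s\to0$, so the right side would tend to zero if $\mathbb E\sqrt X$ were finite. Hence $\mathbb E[e^{U/2}]=\infty$.

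Otherwise, monotonicity gives $\eta,L>0$ with $h(U)\ge\delta+\eta$ on $\{X>L\}$. Fix $s>0$ and let $M_n=\mathbb E[X_s^n]$. Apply (B.5) at $s-t$ for $|t|<s$, using $X_{s-t}=\sum_{n\ge1}t^{n-1}X_s^n$. Comparing coefficients of $t^{n-1}$ gives

$$
\mathbb E[\{h(U)-\delta\}X_s^n]=\delta\sum_{k=1}^{n-1}M_kM_{n-k}-\delta s\sum_{k=1}^{n}M_kM_{n+1-k}.
$$

The left side is at least $\eta M_n-AL^n$, where $A=\mathbb E|h(U)-\delta-\eta|$. Thus

$$
\eta M_n\le AL^n+\delta\sum_{k=1}^{n-1}M_kM_{n-k}.
$$

Choose $\tau>0$, independently of $s$, with $A\sum_{n\ge1}(L\tau)^n\le\eta^2/(4\delta)$. The sums $Q_n=\sum_{k=1}^nM_k\tau^k$ satisfy $Q_0=0$ and $Q_n\le\eta/(4\delta)+(\delta/\eta)Q_{n-1}^2$. By induction $Q_n\le\eta/(2\delta)$. Letting $s\downarrow0$ gives $\mathbb E[(\tau X)^n]\le\eta/(2\delta)$ for all $n$. Hence $X\le1/\tau$, and $U$ is bounded above.

**Part 3: The exponent.** Let $V=\sigma(U)$ have the $\mathrm{Beta}(\frac12,\frac12)$ law and take $h(U)=V-\frac12$. Then $U$ has density $\{2\pi\cosh(u/2)\}^{-1}$. It is unbounded on both sides, and $\mathbb E[e^{\alpha|U|}]<\infty$ for all $\alpha<1/2$. With $s=e^z\neq1$, we have $\sigma(z+U)=sV/\{1+(s-1)V\}$ and $\mathbb E[\{1+(s-1)V\}^{-1}]=s^{-1/2}$. It follows that

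$$
p=\frac{\sqrt s}{1+\sqrt s},\qquad c=\frac{s/2-p}{s-1}-\frac p2=\frac{p(1-p)}2.
$$

This group is structurally homogeneous with gap $1/2$. ∎

### B.5 Proof of Theorem 3

**Part 1: Validity.** Work within one group. If $h(U)=0$ almost surely, then $B=0$ and $\mu=m_1$, so $\lambda=1$ works. Otherwise, change sign so that $h$ is nondecreasing. With $V_j=\sigma(z_j+U)$, we then have $c_j=\operatorname{Cov}(h(U),V_j)=p_jq_j\delta_j>0$.

Let $T_k(x)=kx/(1-x+kx)$ be the map that multiplies odds by $k$. These maps are increasing and commute, and $T_k$ is concave for $k>1$. For $k=e^{z_1-z_0}$ we have $V_1=T_k(V_0)$, so Jensen's inequality gives $T_{1/k}(p_1)\le p_0$. Set

$$
a_1=T_{1/\Gamma}(p_1),\qquad b_1=T_\Gamma(p_1),\qquad a_0=T_{1/k}(a_1),\qquad b_0=T_{1/k}(b_1).
$$

By Assumption 4, $V_j\in[a_j,b_j]$. Since $V_j$ is nonconstant, $a_j<p_j<b_j$. Commutativity gives $a_0\le T_{1/\Gamma}(p_0)$ and $b_0\le T_\Gamma(p_0)$.

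For any $r$, the function $\psi(x)=T_k(x)-p_1-r(x-p_0)$ is concave on $[a_0,b_0]$, and $\mathbb E[\psi(V_0)]=0$. Take $r=(b_1-p_1)/(b_0-p_0)$. Then $\psi(b_0)=0$, so $\{\psi\ge0\}$ is an interval $[x^*,b_0]$. If $\sigma(z_0+u^*)=x^*$, then

$$
c_1-rc_0=\mathbb E[\{h(U)-h(u^*)\}\psi(V_0)]\ge0.
$$

Taking instead $r=(p_1-a_1)/(p_0-a_0)$ makes $\psi(a_0)=0$. The set $\{\psi\ge0\}$ is then an interval $[a_0,x^*]$, and the inequality reverses. Together with the bounds on $a_0$ and $b_0$, this gives

$$
\frac{T_\Gamma(p_1)-p_1}{T_\Gamma(p_0)-p_0}\le\frac{c_1}{c_0}\le\frac{p_1-T_{1/\Gamma}(p_1)}{p_0-T_{1/\Gamma}(p_0)}.
$$

With $q=1-p$, we have $T_\Gamma(p)-p=(\Gamma-1)pq/(q+\Gamma p)$ and $p-T_{1/\Gamma}(p)=(\Gamma-1)pq/(p+\Gamma q)$. Hence

$$
\frac{q_0+\Gamma p_0}{q_1+\Gamma p_1}\le\frac{\delta_1}{\delta_0}\le\frac{p_0+\Gamma q_0}{p_1+\Gamma q_1}.\tag{B.6}
$$

Finally, $m_j=\mu+q_j\delta_j$ gives

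$$
\frac{B}{m_1-\mu}=\frac{q_0\,\delta_0/\delta_1-q_1}{p_1-p_0}.
$$

By (B.6) and $q_0p_1-q_1p_0=p_1-p_0$, this ratio lies between $1/(p_0+\Gamma q_0)$ and $1/(p_0+q_0/\Gamma)$. Its reciprocal $\lambda$ satisfies (3.3) and $\mu=m_1-\lambda B$.

**Part 2: Sharpness.** Let $U=\log\Gamma$ with probability $\varepsilon\in(0,1)$ and $U=0$ otherwise. Take $h(u)=\beta(\mathbf 1\{u>0\}-\varepsilon)$ and $\Delta=\mu+h(U)$. Choose $z_j$ so that $x_j=\sigma(z_j)$ solves

$$
(1-\varepsilon)x_j+\varepsilon T_\Gamma(x_j)=p_j.
$$

The solution is unique and continuous in $\varepsilon$, and $z_0<z_1$. Assumption 4 holds because $x_1<p_1<T_\Gamma(x_1)$. The gaps are

$$
\delta_j=\beta\,\varepsilon(1-\varepsilon)\,\frac{T_\Gamma(x_j)-x_j}{p_jq_j}.
$$

Part 1 shows that $m_0-m_1>0$ when $\beta=1$. We can therefore choose $\beta$ and $\mu$ to match any prescribed $m_0,m_1$. If these are equal, then $B=0$ and $\beta=0$ serves for every $\lambda$.

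Otherwise, note that $x_j\to p_j$ as $\varepsilon\to0$ and $x_j\to T_{1/\Gamma}(p_j)$ as $\varepsilon\to1$. So $\delta_1/\delta_0$ tends to the lower and upper ends of (B.6), respectively. By continuity, $\lambda$ takes every value in the interior of (3.3).

Carry out this construction separately in the two groups, and set $Y_2(0)=Y_1+\mu_0$ for treated units. Assumption 1 then holds, and the ATT has the required value. ∎
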